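\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined,algo2e]{algorithm2e}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\mathfrak{D}_{\varepsilon}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\view}{\mathrm{View}}
\newcommand{\mech}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Beyond the Privacy Blanket:\\ Nearly Central Accuracy from a Single Shuffled Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summing $n$ numbers in $[0,1]$ is the standard test of the shuffle model of differential privacy. Balle, Bell, Gasc\'on and Nissim (CRYPTO 2019) proved that with one message per user the optimal mean squared error is $\Theta(n^{1/3})$. Later protocols reach the accuracy of a trusted curator by allowing more messages. The lower bound assumes that all users run the same randomizer. We show that the polynomial loss disappears in the general single-message model, where a randomizer may depend on its user and on public coins that the adversary also sees.

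Let $\Lambda\asymp\log(1/\delta)/\eps^2$ denote the error of the curator's Gaussian mechanism. Our main result is an $(\eps,\delta)$-private protocol with exactly one message per user and mean squared error $O(\Lambda\log\log n)$. We prove that this is optimal, including the double logarithm, among protocols whose analyzer adds up a function of the messages. For vectors of any fixed dimension $d\ge3$ we determine the optimal single-message error over all analyzers, which is $\Theta(\Lambda^{2/d}n^{1-2/d})$. The protocols rest on a new amplification theorem. It replaces the privacy blanket by a chain of overlapping message distributions, along which privacy costs add like resistances in series.
\end{abstract}

\section{Introduction}

The cost of distrust in differential privacy is usually measured on real summation. A trusted curator can release the sum of $n$ values from $[0,1]$ with mean squared error (MSE) $O(1/\eps^2)$~\cite{DMNS}. If each user must randomize her own value, the MSE grows linearly with $n$~\cite{BNO,CSS}. The shuffle model~\cite{ESA,CSUZZ,EFMRTT} lies between the two: users randomize locally, and their messages reach the analyzer anonymously.

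In the simplest form of this model every user sends one message. Balle, Bell, Gasc\'on and Nissim~\cite{BBGN19} gave a single-message protocol with MSE $O_{\eps,\delta}(n^{1/3})$ and a matching lower bound. That bound motivated a line of work on multi-message summation. The same authors obtained MSE $O_{\eps,\delta}((\log\log n)^2)$ from $O(\log\log n)$ messages~\cite{BBGN20}. The split-and-mix protocol of Ishai et al.~\cite{IKOS} gives MSE $O(1/\eps^2)$ from $O(1+\log_n(1/\delta))$ messages~\cite{BBGN20,GMPV}. Ghazi et al.~\cite{GKMPS} reach this error with $1+o(1)$ messages in expectation, by having a few users send extra noise messages. With enough messages the model can simulate any curator~\cite{BEGI}. The resulting picture is that exactly one message costs a polynomial factor in accuracy, and anything more does not.

The lower bound of~\cite{BBGN19} is proved for protocols in which all users run the same randomizer. The general definition of the shuffle model, as given by Beimel et al.~\cite{BHNS}, lets each user have her own randomizer and gives all parties a public random string. This freedom looks unhelpful, because users who behave differently are easier to tell apart; see~\cite[Section 2.4]{BBGN20}. We show that it reduces the single-message error from $n^{1/3}$ to $\log\log n$.

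One assumption deserves emphasis. The public string is part of the adversary's view, and users share no secret. As in~\cite{BHNS}, however, the inputs and the set of colluding users do not depend on the string. Proposition~\ref{prop:needed} shows that protocols of our type cannot do without this independence.

\subsection{Overview of the Results}

Throughout, $0<\eps\le1$, $0<\delta<1$, and
\[
\Lambda=\frac{80\log(4/\delta)}{\eps^2}\enspace.
\]
Up to a constant, $\Lambda$ is the variance of the Gaussian mechanism with its usual calibration. We make no attempt to optimize constants.

\subsubsection{A single-message protocol with nearly central accuracy.}

Theorem~\ref{thm:upper} gives a single-message protocol with MSE
\[
O\big(\Lambda\log\log(n/\Lambda)\big)\enspace,
\]
compared with $O(\Lambda^{2/3}n^{1/3})$ in~\cite{BBGN19}. The protocol is unbiased, uses messages of $O(\log n)$ bits, and stays private against coalitions of up to $n/2-1$ users.

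User $i$ reads a random offset $c_i$ from the public string and sends $x_i+c_i+\eta_i$, where $\eta_i$ is private noise. The analyzer adds up the messages and subtracts the offsets. For most users $\eta_i$ has size $O(\sqrt{\Lambda/n})$, as it would if they had secure aggregation. The offsets cancel exactly, so they contribute no error. Their purpose is to spread the messages over an interval, whatever the inputs are. The few users near the ends of this interval need more noise, and this is the source of the factor $\log\log n$.

Adding and then subtracting a shared random offset is the classical technique of subtractive dithering~\cite{Roberts}. The pair $(-c_i,\,x_i+c_i+\eta_i)$ can also be read as two shares in the sense of~\cite{IKOS}, with the first share public and attributed to its owner. Doubly exponential precision levels were used in~\cite{BBGN20}, where each level takes one more message from every user.

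\subsubsection{A matching lower bound.}

Call an analyzer \emph{additive} if it adds up a function of the individual messages. For identical randomizers this restriction loses nothing in a lower bound based on i.i.d.\ inputs~\cite[Lemma 4.1]{BBGN19}. Theorem~\ref{thm:lower} shows that every single-message protocol with an additive analyzer has MSE $\Omega(\Lambda\log\log(n/\Lambda))$ when $\delta\le n^{-3}$. The randomizers and the public coins are arbitrary. We have not been able to remove the restriction on the analyzer from this theorem.

\subsubsection{Optimal summation of vectors.}

For identical randomizers and fixed dimension $d$, Asi et al.~\cite{Asi} showed that the optimal single-message MSE is $\Theta_{\eps,\delta}(n^{1-2/(d+2)})$. In the general model we obtain MSE $O(\Lambda\log^6n)$ for $d=2$. For $d\ge3$ and $\delta\le n^{-3}$ we show that the optimum is
\[
\Theta_d\big(\Lambda^{2/d}\,n^{1-2/d}\big)\enspace.
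\]
This lower bound holds for every analyzer.

\subsubsection{Privacy amplification along a chain.}

The privacy blanket of~\cite{BBGN19} and the clones of Feldman, McMillan and Talwar~\cite{FMT} hide a user among others who could have sent either of her two possible messages. In summation such users make large errors. Theorem~\ref{thm:chain} shows that it is enough to connect the two messages by a chain, provided that each link is covered by some of the other users. If link $e$ is covered by $\lambda_e$ users in expectation, then privacy holds as soon as $\sum_e1/\lambda_e\le1/\Lambda$. A chain with one link gives the clone argument of~\cite{FMT}. A related phenomenon, in which a change to one point is absorbed by shifting points along a path, is known for randomly perturbed lattices~\cite{PS}.

\section{Preliminaries}

Logarithms are natural unless a base is shown. Braces around messages denote multisets, and $Q(z,r)=z+[-r,r]^d$ is the cube of radius $r$ around $z$. All spaces are standard Borel.

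\subsection{Differential Privacy}

The \emph{hockey-stick divergence} between two random variables, or their laws, is
\[
\dv(U\|U')=\sup_E\big(\Pr[U\in E]-e^\eps\,\Pr[U'\in E]\big)\enspace.
\]
We call $U$ and $U'$ \emph{$(\eps,\delta)$-close} if this divergence is at most $\delta$ in both directions. A mechanism is $(\eps,\delta)$-DP if its outputs on any two datasets that differ in one entry are $(\eps,\delta)$-close.

We use two standard facts. First, applying the same randomized map to both arguments cannot increase $\dv$. Second, if $Z$ has the same law in both experiments, then
\begin{equation}\label{eq:cond}
\dv\big((Z,U)\,\|\,(Z,U')\big)=\Ex_{z\sim Z}\,\dv\big((U\mid Z=z)\,\|\,(U'\mid Z=z)\big)\enspace.
\end{equation}
In a privacy proof we may therefore reveal such a $Z$ to the adversary and condition on it.

\subsection{The Single-Message Shuffle Model with Public Coins}

We use the one-round, one-message case of the model in~\cite[Section 2]{BHNS}. A protocol $\mech P$ consists of a public random variable $W$, randomizers $\mech R_1,\dots,\mech R_n$ and an analyzer $\mech A$. On input $\vec x$, user $i$ sends the message $Y_i=\mech R_i(x_i;W)$, computed with independent private coins. The analyzer receives
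\[
\view(\vec x)=\big(W,\{Y_1,\dots,Y_n\}\big)\enspace.
\]
The protocol is $(\eps,\delta)$-DP if the mechanism $\view$ is. It is $(\eps,\delta)$-DP \emph{against coalitions of size $t$} if, for every fixed set of at most $t$ users, the guarantee continues to hold for the other users when the inputs and private coins of that set are added to the view.

In our protocols $W=(T_1,\dots,T_n)$ consists of i.i.d.\ \emph{tokens}, and user $i$ reads only $T_i$. If there is no source of public coins, each user can draw her own token and announce it under her name. The view is unchanged, and the price is one input-independent transmission outside the shuffler.

\subsection{Mean Squared Error}

For summation over $[0,1]^d$ we put
\[
\mse(\mech P)=\sup_{\vec x}\ \Ex\,\Big\|\mech A(\view(\vec x))-\sum_ix_i\Big\|_2^2\enspace,
\]
where the expectation is over public and private coins. The average error under any distribution of inputs independent of $W$ is a lower bound on $\mse(\mech P)$. An analyzer is \emph{additive} if it has the form $\mech A(w,\{y_1,\dots,y_n\})=g_w+\sum_if_w(y_i)$.

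\section{The Privacy of Shuffled Chains}\label{sec:chain}

\subsection{The \emph{Relay} Intuition}

Place the points $0,1/m,\dots,1$ on a line, and assign $\lambda$ users to each of the $m$ gaps between them. Each of these users reports one of the two endpoints of her gap, chosen by a fair coin. One more user, the target, reports either $0$ or $1$.

Suppose that the target reported $1$. The same histogram would arise if she had reported $0$ and, in every gap, one more user had chosen the right endpoint. Her move is thus relayed across the line by $m$ other users, each taking a short step. To detect it, the adversary has to notice a shift by one in each of $m$ independent binomials of variance $\lambda/4$. This is hard when $m/\lambda\lesssim1/\Lambda$.

The coins add variance $m\lambda\cdot(2m)^{-2}=\lambda/(4m)$ to the sum. With $\lambda\asymp m\Lambda$ this is $O(\Lambda)$ however fine the grid is. A blanket on the same grid would add variance of order $m\Lambda$.

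The difficulty is that a user's position depends on her input, so the gaps may be empty. Public offsets will solve this problem in Section~\ref{sec:sum}.

\subsection{Privacy Analysis of a Chain}

A \emph{chain} is a sequence $\nu_0,\dots,\nu_m$ of distributions on the message space. Its \emph{links} are the mixtures $\omega_e=(\nu_{e-1}+\nu_e)/2$ for $1\le e\le m$.

\begin{theorem}\label{thm:chain}
Let $(T_j,Y_j)_{j\in J}$ be finitely many independent pairs. Suppose that the law of $Y_j$ given $T_j=t$ is at least $\sum_ep_{j,e}(t)\,\omega_e$ as a measure, where $p_{j,e}(t)\ge0$. Put $\lambda_e=\sum_j\Ex\,p_{j,e}(T_j)$ and assume that
\[
\sum_{e=1}^m\frac1{\lambda_e}\le\frac1\Lambda\enspace.
\]
Let $Y\sim\nu_0$ and $Y'\sim\nu_m$ be independent of the pairs. Then $\big((T_j)_j,\{Y_j\}_j\cup\{Y\}\big)$ and $\big((T_j)_j,\{Y_j\}_j\cup\{Y'\}\big)$ are $(\eps,\delta)$-close.
\end{theorem}

\begin{proof}
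Given $T_j$, generate $Y_j$ as follows. With probability $p_{j,e}(T_j)$, user $j$ selects link $e$. She then picks $v\in\{e-1,e\}$ with a fair coin and samples from $\nu_v$. With the remaining probability she selects no link and samples from the normalized remainder of her law.

Let $Z$ record all tokens, all selections of links, and the messages of the users who selected no link. Let $N_e$ be the number of users who select link $e$, and let $B_e$ be the number of them who pick $v=e$. Given $Z$, the variables $B_e\sim\mathrm{Bin}(N_e,1/2)$ are independent. Define
\[
F(b)=\big(N_1+1-b_1,\ \ b_1+N_2-b_2,\ \ \dots,\ \ b_{m-1}+N_m-b_m,\ \ b_m\big)\enspace.
\]
Counting the target, the numbers of samples drawn from $\nu_0,\dots,\nu_m$ are $F(B)$ in the first experiment and $F(B+\mathbf 1)$ in the second. In both experiments the output is obtained from $Z$ and these counts by the same randomized map. By~\eqref{eq:cond}, it suffices to bound the average over $Z$ of $\dv(B\|B+\mathbf 1)$. The opposite direction follows by reversing the chain.

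Each $N_e$ is a sum of independent indicators and has mean $\lambda_e$, so $\Pr[N_e<\lambda_e/2]\le e^{-\lambda_e/8}$. Condition on a value of $Z$ with $N_e\ge\lambda_e/2$ for all $e$. Then $\sum_e1/N_e\le2/\Lambda$. The variable $U_e=1-2B_e/N_e$ is an average of $N_e$ independent signs, so
\[
\Pr[|U_e|>1/2]\le2e^{-N_e/8}\le2e^{-\lambda_e/16}\enspace.
\]
If $|U_e|\le1/2$ for all $e$, the logarithm of the likelihood ratio at $B$ is
\[
\sum_e\log\frac{\binom{N_e}{B_e}}{\binom{N_e}{B_e-1}}
=\sum_e\log\frac{N_e-B_e+1}{B_e}
\le\sum_e\Big(\log\frac{1+U_e}{1-U_e}+\frac4{N_e}\Big)\enspace.
\]
The terms $4/N_e$ add up to at most $8/\Lambda\le\eps/2$.

Let $G_e=\log\frac{1+U_e}{1-U_e}$ if $|U_e|\le1/2$, and $G_e=0$ otherwise. The $G_e$ are independent and symmetric. By convexity, $|G_e|\le(2\log3)|U_e|\le\sqrt5\,|U_e|$. Hence
\[
\Ex\,e^{sG_e}=\Ex\cosh(sG_e)\le\Ex\cosh(\sqrt5\,sU_e)\le e^{5s^2/(2N_e)}\enspace.
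\]
It follows that $\Ex\exp(s\sum_eG_e)\le e^{5s^2/\Lambda}$, and Chernoff's bound gives
\[
\Pr\Big[\sum_eG_e>\eps/2\Big]\le e^{-\eps^2\Lambda/80}=\delta/4\enspace.
\]

The divergence is at most the probability that the likelihood ratio exceeds $e^\eps$. Its average over $Z$ is therefore at most $\delta/4+3\sum_ee^{-\lambda_e/16}$. Finally, $\lambda_e\ge\Lambda\ge16$ and $\lambda e^{-\lambda/16}$ decreases for $\lambda\ge16$, so
\[
\sum_ee^{-\lambda_e/16}\le e^{-\Lambda/16}\sum_e\frac\Lambda{\lambda_e}\le e^{-\Lambda/16}\le\frac\delta4\enspace.\qedhere
\]
\end{proof}

If all users run one $\eps_0$-locally private randomizer, we may take a single link with $\lambda_1=(n-1)e^{-\eps_0}$. This recovers the rate $\eps=O(\sqrt{e^{\eps_0}\log(1/\delta)/n})$ of~\cite{FMT}. The protocol below uses chains with about $\sqrt{n/\Lambda}$ links. A typical user's messages on inputs $0$ and $1$ have disjoint supports, so her randomizer has no blanket at all.

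\section{Optimal Summation with Public Coins}\label{sec:sum}

\subsection{Upper Bound}

We describe the protocol for inputs in $[0,1]^d$, since Section~\ref{sec:vec} uses it again. It is specified by a \emph{layout}, which is a finite set of classes. Class $a$ has a probability $p_a$, an axis-parallel cube of offsets $O_a\subset\R^d$, and a noise radius $h_a$. Some classes are \emph{silent}, and their total probability is $\gamma\le1/2$. A token is a pair $(a,c)$, where $a$ is drawn with probability $p_a$ and $c$ is then uniform in $O_a$. Algorithms~\ref{alg:r} and~\ref{alg:a} give the randomizer and the analyzer.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\SetKwInput{KwPub}{Public}
\caption{Local Randomizer of User $i$}\label{alg:r}
\KwPub{the layout and the token $T_i=(a_i,c_i)$}
\KwIn{$x_i\in[0,1]^d$}
Let $z_i\gets c_i$ if $a_i$ is silent, and $z_i\gets c_i+x_i$ otherwise\;
Sample $Y_i$ uniformly from $Q(z_i,h_{a_i})$\;
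\KwRet{$Y_i$}
\end{algorithm2e}

\begin{algorithm2e}[t]
\DontPrintSemicolon
\SetKwInput{KwPub}{Public}
\caption{Analyzer}\label{alg:a}
\KwPub{the layout and the tokens}
\KwIn{the multiset $\{Y_1,\dots,Y_n\}$}
\KwRet{$\big(\sum_iY_i-\sum_ic_i\big)/(1-\gamma)$}
\end{algorithm2e}

The terms $(Y_i-c_i)/(1-\gamma)$ are independent and have means $x_i$. Each coordinate of $Y_i-c_i$ has variance at most $\gamma+\frac13\sum_ap_ah_a^2$. The protocol is therefore unbiased, and
\begin{equation}\label{eq:mse}
\mse(\mech P)\le4dn\Big(\gamma+\frac13\sum_ap_ah_a^2\Big)\enspace.
\end{equation}

The next lemma says that the links of a chain of cubes are covered, whatever the inputs are. Define the \emph{density} of class $a$ as $\rho_a=np_a/(2\,\vol(O_a))$.

\begin{lemma}\label{lem:cubes}
Let $\nu_0,\dots,\nu_m$ be the uniform distributions on cubes $Q_0,\dots,Q_m$. Suppose that each link $e$ is assigned a class $a(e)$ and a cube $C_e$ of radius $h_{a(e)}/2$ such that:
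\begin{enumerate}
\item $Q_{e-1}\cup Q_e\subseteq C_e$;
\item $C_e-x\subseteq O_{a(e)}$ for every $x\in[0,1]^d$;
\item for each class $a$, almost every point lies in at most $K$ of the sets $Q_{e-1}\cup Q_e$ with $a(e)=a$.
\end{enumerate}
Then the tokens and messages of any fixed set of at least $n/2$ users, on any inputs, satisfy the domination hypothesis of Theorem~\ref{thm:chain} with
\[
\lambda_e\ge\frac{\rho_{a(e)}\,\tau_e}{2^dK}\enspace,\qquad\text{where }\tau_e=\min\{\vol(Q_{e-1}),\vol(Q_e)\}\enspace.
\]
\end{lemma}

\begin{proof}
Write $h=h_{a(e)}$. Put $p_{j,e}(T_j)=\tau_e/(K(2h)^d)$ if $a_j=a(e)$ and $z_j\in C_e$, and $p_{j,e}(T_j)=0$ otherwise. In the first case $C_e\subseteq Q(z_j,h)$, where the message $Y_j$ has density $(2h)^{-d}$. The density of $\omega_e$ is at most $1/\tau_e$. Conditions 1 and 3 now show that $\sum_ep_{j,e}(T_j)\,\omega_e$ is at most the conditional law of $Y_j$.

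By condition 2, the event that $a_j=a(e)$ and $z_j\in C_e$ has probability $p_{a(e)}h^d/\vol(O_{a(e)})$ for every input $x_j$. Summing over at least $n/2$ users gives the bound.
\end{proof}

A user near the edge of the range of offsets needs other users beyond her, and those users need others in turn. Fewer users can afford more noise each, and noisier messages are easier to cover. We therefore let the population decay doubly exponentially towards the edge, and end with a silent class.

\begin{theorem}\label{thm:upper}
For every $n\ge2^{16}\Lambda$ there is an unbiased single-message protocol $\mech P$ for summation on $[0,1]$ that is $(\eps,\delta)$-DP against coalitions of size $n/2-1$, has an additive analyzer, and satisfies
\[
\mse(\mech P)=O\big(\Lambda\log\log(n/\Lambda)\big)\enspace.
\]
\end{theorem}

\begin{proof}
Let $M=n/(2^{13}\Lambda)\ge8$ and $L=\lceil\log_2\log_2M\rceil$. The classes are the integers $\ell$ with $|\ell|\le L$, and the classes $\pm L$ are silent. Put
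\[
O_\ell=[6\ell-6,\,6\ell+6]\enspace,\qquad h_\ell^{-2}=M^{2^{-|\ell|}}\enspace,\qquad p_\ell=h_\ell^{-2}/D\enspace,
\]
where $D=\sum_\ell h_\ell^{-2}$. Since $L\le\sqrt M$, we have $M\le D\le M+2L\sqrt M\le3M$. In particular,
\begin{equation}\label{eq:density}
\rho_\ell h_\ell^2=\frac n{24D}\ge\frac{2^{13}}{72}\Lambda\ge112\Lambda\qquad\text{for every }\ell\enspace.
\end{equation}

\emph{Accuracy.} We have $h_L^{-2}\le2$, so $\gamma\le4/M\le1/2$. Also $\sum_\ell p_\ell h_\ell^2\le(2L+1)/M$. By~\eqref{eq:mse} the error is $O(nL/M)=O(\Lambda L)$.

\emph{Privacy.} Fix a coalition and a target outside it, with possible inputs $x$ and $x'$. At least $n/2$ users remain. The coalition's tokens, coins and messages are independent of those of the other users, so they can be added afterwards as post-processing. Condition on the target's token $(\ell,c)$. If $|\ell|=L$, her message does not depend on her input. So assume $|\ell|<L$.

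Let $k$ be an integer nearest to $c/6$. Then $|k-\ell|\le1$, so $k$ is a class, and $[c-3,c+3]\subseteq O_k$. Write $H=h_k$, and note that $H\le1$ and $H^2\le h_\ell\le1$.

Split the target's noise interval $[-h_\ell,h_\ell]$ into $\lceil4h_\ell/H^2\rceil$ equal parts. Their common length $r$ lies in $[H^2/4,H^2/2]$. Reveal which part contains her noise. Her message is now uniform on an interval $I$ if her input is $x$, and on $I'=I+x'-x$ if it is $x'$. Both intervals lie in $[c-1,c+2]$.

Divide the line into cells of length $H/2$. Let $J_0,\dots,J_q$ be the consecutive cells leading from the cell of the midpoint of $I$ to the cell of the midpoint of $I'$. Then $q\le2/H+1\le3/H$. We apply Lemma~\ref{lem:cubes} to the chain
\[
I,\ J_0,\ J_1,\ \dots,\ J_q,\ I'\enspace,
\]
assigning class $k$ to every link. The union of two consecutive members is an interval of length at most $H$ inside $[c-\frac32,c+\frac52]$. Let $C_e$ be the interval of length $H$ with the same midpoint. Then $C_e\subseteq[c-2,c+3]$, so conditions 1 and 2 hold. Condition 3 holds with $K=4$, counting two inner links and the two outer links.

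The $q$ inner links have $\tau_e=H/2$ and the two outer links have $\tau_e=r$. By~\eqref{eq:density},
\[
\sum_e\frac1{\lambda_e}\le\frac8{\rho_k}\Big(\frac{2q}H+\frac2r\Big)\le\frac{112}{\rho_kH^2}\le\frac1\Lambda\enspace.
\]
Theorem~\ref{thm:chain} and~\eqref{eq:cond} complete the proof.
\end{proof}

All messages lie in an interval of length $O(\log\log n)$. Each user can round her message at random, without bias, to a neighboring multiple of $1/n$. This is a post-processing of the shuffled multiset, and it adds at most $1/(4n)$ to the variance of the sum. Messages of $O(\log n)$ bits therefore suffice.

\subsection{Lower Bound}\label{sec:lower}

All lower bounds in this paper are proved under the assumptions
\begin{equation}\label{eq:regime}
\delta\le n^{-3}\qquad\text{and}\qquad n\ge C\Lambda\enspace,
\end{equation}
where $C$ is a sufficiently large absolute constant. We write $\Lambda_0=\log(1/\delta)/(9000\,\eps^2)$. Thus $\Lambda_0\le\Lambda$ and $\Lambda_0=\Omega(\Lambda)$.

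\subsubsection{A variance test.}

If a bounded statistic of the messages notices a change in one input, then that statistic must be noisy. Logarithmic single-message lower bounds for counting appear in~\cite{GKMP}. Our proof compares moment generating functions, a method used for pure privacy in~\cite{GGKMPV}.

\begin{lemma}\label{lem:test}
Assume~\eqref{eq:regime}. Let $Y_1,\dots,Y_n$ and $Y_i'$ be independent, with
\[
\dv\big(\{Y_j\}_{j\ne i}\cup\{Y_i'\}\ \big\|\ \{Y_j\}_{j}\big)\le12n\delta\enspace.
\]
Let $\phi$ take values in $[0,1]$, and suppose that $\Ex\,\phi(Y_i)\le1/60$ and $\Ex\,\phi(Y_i')\ge59/60$. Then
\[
\sum_j\Ex\,\phi(Y_j)\ \ge\ \sum_j\Var[\phi(Y_j)]\ \ge\ \Lambda_0\enspace.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $0\le\phi\le1$. Let $S=\sum_{j\ne i}(\phi(Y_j)-\Ex\,\phi(Y_j))$ and $v=\Var[S]$. Let $P$ and $P'$ be the laws of $S+\phi(Y_i)$ and $S+\phi(Y_i')$. By post-processing, $\dv(P'\|P)\le12n\delta$.

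Put $t=4\eps\le4$. Jensen's inequality gives $\Ex\,e^{tS}\ge1$ and $\Ex\,e^{t\phi(Y_i')}\ge e^{59t/60}$. Convexity gives $\Ex\,e^{t\phi(Y_i)}\le1+(e^t-1)/60\le e^{14t/60}$. Hence
\[
\int e^{ts}\,d(P'-e^\eps P)(s)\ \ge\ e^{59t/60}-e^{29t/60}\ \ge\ 2\eps\enspace.
\]
The positive part of $P'-e^\eps P$ is at most $P'$ and has mass at most $12n\delta$. By Cauchy--Schwarz,
\[
4\eps^2\le12n\delta\int e^{2ts}\,dP'(s)\le12n\delta\,e^8\,\Ex\,e^{2tS}\enspace.
\]
The summands of $S$ are centered and at most $1$. Bennett's bound on the moment generating function gives $\Ex\,e^{2tS}\le\exp(v(e^{2t}-1-2t))\le\exp(3000\,\eps^2v)$. By~\eqref{eq:regime} we have $\eps^2\ge80/\Lambda\ge3e^8/n$. Therefore $\exp(3000\,\eps^2v)\ge1/(n^2\delta)\ge\delta^{-1/3}$, which means $v\ge\Lambda_0$.
\end{proof}

\subsubsection{Reduction to offsets.}

We next show that every accurate protocol with an additive analyzer has offsets. Consider such an $(\eps,\delta)$-DP protocol on $[0,1]$. Replacing each message $y$ by $f_w(y)$ is a post-processing, so we may assume that messages are real numbers and $f_w(y)=y$.

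Let $\upsilon$ be the uniform distribution on $[1/2,1]$. Draw the inputs $X_j$ independently: $X_j=0$ with probability $1/2$, and $X_j\sim\upsilon$ otherwise. Let $\mathcal E\le\mse(\mech P)$ be the resulting average error, which we may assume finite. Put
\[
V=\max\{3\mathcal E,\Lambda_0\}\enspace.
\]
Given $W=w$, write $Y_j(x)$ for the message of user $j$ on input $x$, and define
\[
c_j=\Ex[Y_j(X_j)-X_j]\enspace,\qquad v_j=\Var[Y_j(X_j)-X_j]\enspace,\qquad e_j(x)=\Ex\,(Y_j(x)-c_j-x)^2\enspace.
\]
We call $c_j$ the offset of user $j$. By independence, the average error given $w$ is at least $\sum_jv_j$.

Let $\Delta_i(x)$ be the divergence $\dv$, given $w$, from the shuffled messages when user $i$ holds $x$ and the others hold $0$ to the shuffled messages when everyone holds $0$. By~\eqref{eq:cond}, its average over $w$ is at most $\delta$. Markov's inequality lets us fix a value $w$ such that
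\[
\sum_jv_j\le V\qquad\text{and}\qquad\sum_i\Ex_{x\sim\upsilon}\,\Delta_i(x)\le3n\delta\enspace.
\]

Note that $e_j(0)\le2v_j$ and $\Ex_{x\sim\upsilon}\,e_j(x)\le2v_j$. Call $x\in[1/2,1]$ \emph{good for $i$} if $e_i(x)\le8v_i$ and $\Delta_i(x)\le12n\delta$. Each of the two conditions fails with $\upsilon$-probability at most $1/4$. So the good inputs have Lebesgue measure at least $1/4$. If $x$ is good for $i$ or $x=0$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big[\,|Y_i(x)-c_i-x|\ge r\,\big]\le1/60\qquad\text{whenever }r>0\text{ and }r^2\ge480\,v_i\enspace.
\end{equation}
Call user $i$ \emph{precise} if $480\,v_i\le1/64$, so that~\eqref{eq:cheb} applies with $r=1/8$. At most $30720\,V$ users are not precise.

\subsubsection{Proof of the lower bound.}

The proof has two steps. Every occupied stretch of the line costs $\Omega(\Lambda)$ in variance, and the population of offsets cannot decay faster than doubly exponentially.

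\begin{lemma}\label{lem:cost}
If $q$ precise users have offsets at pairwise distance at least $1/4$, then $q\Lambda_0\le32V$.
\end{lemma}

\begin{proof}
For each such user $i$, let $\phi_i$ equal $0$ below $c_i+1/8$, equal $1$ above $c_i+3/8$, and be linear in between. Take an input $x$ that is good for $i$. By~\eqref{eq:cheb}, Lemma~\ref{lem:test} applies to $\phi_i$ with $Y_j=Y_j(0)$ and $Y_i'=Y_i(x)$. It gives $\sum_j\Var[\phi_i(Y_j(0))]\ge\Lambda_0$.

The functions $\phi_i$ increase with slope $4$ on intervals with disjoint interiors. Hence $\sum_i(\phi_i(y)-\phi_i(y'))^2\le16(y-y')^2$. Applying this to two independent copies of $Y_j(0)$ yields
\[
\sum_i\Var[\phi_i(Y_j(0))]\le16\,\Var[Y_j(0)]\le32\,v_j\enspace.
\]
Summing over $j$ proves the lemma.
\end{proof}

Let $N(t)$ be the number of precise users with offset at least $t$.

\begin{lemma}\label{lem:growth}
If $N(t)\ge1$, then $N(t+1/4)\ge2^{-8}\Lambda_0\sqrt{N(t)/V}-2^{15}V$.
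\end{lemma}

\begin{proof}
Some precise user $i$ has $c_i\ge t$ and $v_i\le V/N(t)$. Put $r=\min\{1/8,\sqrt{480V/N(t)}\}$, so that~\eqref{eq:cheb} applies. Let $\mu$ be the sum of the laws of $Y_1(0),\dots,Y_n(0)$.

For $x$ good for $i$, let $I_x$ be the open interval of radius $r$ around $c_i+x$. It lies above $c_i+3/8$. Lemma~\ref{lem:test}, applied to the indicator of $I_x$, gives $\mu(I_x)\ge\Lambda_0$. A given point belongs to $I_x$ only for a set of $x$ of measure at most $2r$. Integrating over the good inputs, we get
\[
\Lambda_0/4\le2r\,\mu\big((t+3/8,\infty)\big)\enspace.
\]
A user with $c_j<t+1/4$ contributes at most $64\,e_j(0)\le128\,v_j$ to this mass. Every other user is either counted by $N(t+1/4)$ or is not precise. So the mass is at most $N(t+1/4)+2^{15}V$. The lemma follows because $8\sqrt{480}\le2^8$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:regime}. Every $(\eps,\delta)$-DP single-message protocol $\mech P$ for summation on $[0,1]$ with an additive analyzer satisfies
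\[
\mse(\mech P)=\Omega\big(\Lambda\log\log(n/\Lambda)\big)\enspace.
\]
\end{theorem}

\begin{proof}
Put $\kappa=V/\Lambda_0\ge1$ and $M=n/\Lambda_0\ge n/\Lambda\ge C$. We claim that $\kappa\ge\frac1{64}\log\log M$. For large $C$ this exceeds $1$, so $V=3\mathcal E$ and the theorem follows. In proving the claim we may assume $\kappa\le\log\log M$.

Let $u(t)=N(t)/V$. Lemma~\ref{lem:growth} reads $u(t+1/4)\ge\sqrt{u(t)}/(2^8\kappa)-2^{15}$. Consequently
\begin{equation}\label{eq:rec}
u(t)\ge(2^{16}\kappa)^4\quad\Longrightarrow\quad u(t+1/4)\ge u(t)^{1/4}\enspace.
\end{equation}
Let $t_0$ be the smallest offset of a precise user. Then $u(t_0)\ge M/\kappa-2^{15}\ge\sqrt M$. Let $t_{k+1}$ be the smallest offset of a precise user that is at least $t_k+1/4$, if there is one. Then $u(t_{k+1})=u(t_k+1/4)$.

For $k\le\frac12\log\log M$ and large $C$,
\[
M^{4^{-k}/2}\ \ge\ \exp\big(\tfrac12(\log M)^{1-\log2}\big)\ \ge\ (2^{16}\kappa)^4\enspace.
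\]
By~\eqref{eq:rec} and induction, $t_k$ exists and $u(t_k)\ge M^{4^{-k}/2}$ for all such $k$. We have found at least $\frac12\log\log M$ precise users whose offsets are at pairwise distance at least $1/4$. Lemma~\ref{lem:cost} proves the claim.
\end{proof}

\subsection{The Role of the Public Coins}

Our protocol uses two features of the model: different users behave differently, and the inputs cannot depend on the offsets. Dropping either one brings back the error of~\cite{BBGN19}, including its dependence on $\eps$ and $\delta$. The proof is in Appendix~\ref{app:needed}.

\begin{proposition}\label{prop:needed}
Assume~\eqref{eq:regime}. An $(\eps,\delta)$-DP single-message protocol for summation on $[0,1]$ has MSE $\Omega(\Lambda^{2/3}n^{1/3})$ in each of the following cases:
\begin{enumerate}
\item for every value of $W$, all users run the same randomizer;
\item the analyzer is additive, and the protocol is $(\eps,\delta)$-DP for every fixed value of $W$.
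\end{enumerate}
\end{proposition}

\section{Optimal Summation of Vectors}\label{sec:vec}

In higher dimension it is wasteful to cross a unit distance in short steps. We use a different layout, in which every region contains users at all noise scales. The chain starts from the target's noise cube, doubles its radius until it reaches unit size, and then shrinks around the target's other possible position. For $d\ge3$ the coarse scales contribute little to the error, which is dominated by the finest scale.

\begin{theorem}\label{thm:vec-upper}
For every $d\ge2$ there is a constant $C_d$ with the following property. If $n\ge C_d\Lambda$, there is an unbiased single-message protocol $\mech P$ for summation on $[0,1]^d$ that is $(\eps,\delta)$-DP against coalitions of size $n/2-1$ and satisfies
\[
\mse(\mech P)=
\begin{cases}
O\big(\Lambda\log^6(n/\Lambda)\big)&\text{if }d=2\enspace,\\
O_d\big(\Lambda^{2/d}n^{1-2/d}\big)&\text{if }d\ge3\enspace.
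\end{cases}
\]
\end{theorem}

For $d\ge3$ this is the order of the error made by randomly rounding each input to a grid of $n/\Lambda$ points and then adding no noise. The next theorem shows that a private message cannot resolve a finer grid.

\begin{theorem}\label{thm:vec-lower}
Assume~\eqref{eq:regime} and let $d\ge2$. Every $(\eps,\delta)$-DP single-message protocol for summation on $[0,1]^d$, with arbitrary randomizers, public coins and analyzer, has MSE $\Omega(\Lambda^{2/d}n^{1-2/d})$.
\end{theorem}

Both proofs are in Appendix~\ref{app:vec}. Comparing with~\cite{Asi}, the exponent of $n$ in dimension $d+2$ in the general model equals the exponent in dimension $d$ for identical randomizers.

\section{Conclusion}

One anonymous message per user suffices to add real numbers with the error of the Gaussian mechanism, up to a factor $\log\log n$. The polynomial gap between one message and many is a property of identical randomizers in dimensions one and two. From dimension three on a polynomial gap remains in the general model, and we have determined its order.

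Three questions are left open. The first is whether Theorem~\ref{thm:lower} holds for all analyzers. The reduction to additive analyzers in~\cite{BBGN19} uses identical randomizers, and we know no substitute for it. The second is the correct power of the logarithm in dimension two. The third is whether public offsets affect other single-message lower bounds, such as those for frequency estimation~\cite{GGKPV}.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:needed}}\label{app:needed}

\emph{Case 1.} Use the input distribution of Section~\ref{sec:lower}. As in~\cite[Lemma 4.1]{BBGN19}, the average error is minimized by the posterior mean $\sum_j\Ex[X_j\mid W,Y_j]$. This analyzer is additive because the randomizers are identical. Apply the reduction to offsets to it. All users then have the same offset $c$ and the same variance.

If they are not precise, then $V\ge n/30720$. Otherwise $N(c)=n$ and $N(c+1/4)=0$, and Lemma~\ref{lem:growth} gives $V^{3/2}\ge2^{-23}\Lambda_0\sqrt n$. Either way $V=\Omega(\Lambda_0^{2/3}n^{1/3})$. For large $C$ this exceeds $\Lambda_0$, so $V=3\mathcal E\le3\,\mse(\mech P)$.

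\emph{Case 2.} Define $c_j$, $v_j$ and $e_j$ as in Section~\ref{sec:lower}, now with inputs uniform on $[0,1]$. Then $v_j=\int_0^1e_j(x)\,dx$. Put $V=\max\{\mse(\mech P),\Lambda_0\}$ and fix $w$ with $\sum_jv_j\le V$. Since privacy holds for this $w$, we may choose inputs that depend on the offsets.

Write $\|y\|$ for the distance from $y$ to the nearest integer. The inputs $x$ with $\|c_j+x\|\le1/8$ have measure $1/4$, so one of them, $x_j$, satisfies $e_j(x_j)\le4v_j$. Let $\mu$ be the sum of the laws of the $Y_j(x_j)$, and let $F=\{y:\|y\|>1/4\}$. Chebyshev's inequality gives $\mu(F)\le256V$.

Choose $i$ with $v_i\le V/n$ and put $r=\sqrt{480V/n}$. If $r>1/8$ then $V\ge n/30720$. Otherwise, consider the inputs $x$ with $\|c_i+x\|\ge3/8$ and $e_i(x)\le8v_i$. They have measure at least $1/8$. For each of them, the open interval $I_x$ of radius $r$ around $c_i+x$ lies in $F$. It contains $Y_i(x)$ with probability at least $59/60$, and $Y_i(x_i)$ with probability at most $1/60$. Lemma~\ref{lem:test} gives $\mu(I_x)\ge\Lambda_0$. Integrating over $x$,
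\[
\Lambda_0/8\le2r\,\mu(F)\le512\,V\sqrt{480V/n}\enspace.
\]
Either way $V=\Omega(\Lambda_0^{2/3}n^{1/3})$. For large $C$ this exceeds $\Lambda_0$, so $V=\mse(\mech P)$.\qed

\subsection{Proofs from Section~\ref{sec:vec}}\label{app:vec}

\begin{proof}[Proof of Theorem~\ref{thm:vec-upper}]
Let $S$ be the largest integer with $2^{Sd}\le n/(144\cdot12^d\Lambda)$, and choose $C_d$ so that $S\ge3$. The classes are the pairs $(\ell,s)$ of nonnegative integers with $\ell+s\le S$. Only $(S,0)$ is silent. Writing $t=S-\ell-s$ and $r_s=4\cdot2^{-s}$, put
\[
O_{\ell,s}=Q\big(0,6(\ell+1)\big)\enspace,\qquad h_{\ell,s}=r_s\enspace,\qquad p_{\ell,s}=\frac{(\ell+1)^d\,(t+1)^2\,2^{sd}}D\enspace,
\]
where $D$ is the normalizing constant. We have $(\ell+1)2^{-\ell}\le1$ and $\sum_{k\ge0}(k+1)^24^{-k}<3$. Since $d\ge2$,
\[
2^{Sd}\le D\le2^{Sd}\sum_{\ell\ge0}\big((\ell+1)2^{-\ell}\big)^d\sum_{t\ge0}(t+1)^22^{-td}\le9\cdot2^{Sd}\enspace.
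\]
It follows that
\begin{equation}\label{eq:vdensity}
\rho_{\ell,s}=\frac{n\,(t+1)^2\,2^{sd}}{2\cdot12^d\,D}\ge8\Lambda\,(t+1)^2\,2^{sd}\enspace.
\end{equation}

\emph{Accuracy.} The maximality of $S$ gives $n/D=O_d(\Lambda)$. Also $\gamma=(S+1)^d/D\le1/2$, and $\gamma\le p_{S,0}h_{S,0}^2$. By~\eqref{eq:mse},
\[
\mse(\mech P)=O_d(\Lambda)\sum_{\ell+t\le S}(\ell+1)^d\,(t+1)^2\,2^{(S-\ell-t)(d-2)}\enspace.
\]
For $d=2$ the sum is $O(S^6)$. For $d\ge3$ it is $O_d(2^{S(d-2)})=O_d((n/\Lambda)^{1-2/d})$.

\emph{Privacy.} Set the coalition aside as in Theorem~\ref{thm:upper}, and condition on the target's class $(\ell,s)$ and offset $c$. We may assume she is not silent, so $\ell<S$. If $s<2$, divide her noise cube $Q(0,r_s)$ into cubes of radius $r_2=1$ and reveal which of them contains her noise. Put $s'=\max\{s,2\}$. Under her two possible inputs, her message is now uniform on $Q(z,r_{s'})$ or on $Q(z',r_{s'})$, where $z,z'\in c+[-3,4]^d$ and $\|z-z'\|_\infty\le1$.

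Apply Lemma~\ref{lem:cubes} to the chain
\[
Q(z,r_{s'}),\ \dots,\ Q(z,r_2),\ Q(z',r_2),\ \dots,\ Q(z',r_{s'})\enspace.
\]
For $1\le u\le s'-2$ there are two links between the radii $r_{u+2}$ and $r_{u+1}$. Assign them the class $(\ell+1,u)$, and let $C_e$ be the larger of the two cubes in the link. This class exists because $\ell+1+u\le\ell+s-1$. Assign the middle link the class $(\ell+1,0)$ and the cube $C_e=Q((z+z')/2,2)$, and index it by $u=0$.

Condition 1 holds by construction. For $x\in[0,1]^d$ we have $C_e-x\subseteq Q(c,6)\subseteq O_{\ell+1,u}$, which is condition 2. Condition 3 holds with $K=2$. A link with index $u$ has $\tau_e=(2r_{u+2})^d=2^d2^{-ud}$. By~\eqref{eq:vdensity} it has $\lambda_e\ge4\Lambda(S-\ell-u)^2$, where $S-\ell-u\ge1$. Therefore
\[
\sum_e\frac1{\lambda_e}\le\frac2{4\Lambda}\sum_{k\ge1}\frac1{k^2}<\frac1\Lambda\enspace.
\]
Theorem~\ref{thm:chain} and~\eqref{eq:cond} complete the proof.
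\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vec-lower}]
Let $k=\lceil(6n/\Lambda_0)^{1/d}\rceil$ and $G=\{0,1/k,\dots,(k-1)/k\}^d$. Then $|G|\ge6n/\Lambda_0\ge300$. We show that $\mse(\mech P)>n/(1200k^2)$, which implies the theorem. Suppose otherwise.

Draw the inputs $X_i$ independently and uniformly from $G$. Telling the analyzer who sent each message can only reduce its optimal error. Given $W$ and the attributed messages, the inputs are still independent. Hence
\[
\sum_i\Ex\,\big\|X_i-\Ex[X_i\mid W,Y_i]\big\|_2^2\le\mse(\mech P)\enspace.
\]
Choose $i$ whose term is at most $1/(1200k^2)$, and decode $X_i$ as a point of $G$ nearest to $\Ex[X_i\mid W,Y_i]$. A decoding error requires distance at least $1/(2k)$, so it has probability at most $1/300$.

For each $w$, let $D_x$ be the set of messages decoded as $x$. These sets are disjoint as $x$ ranges over $G$. With $Y_j(x)$ and $\Delta_i(x)$ as in Section~\ref{sec:lower}, consider the following four functions of $(w,x)$, where probabilities are conditional on $W=w$:
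\[
\Pr[Y_i(x)\notin D_x]\enspace,\qquad\Pr[Y_i(0)\in D_x]\enspace,\qquad\sum_j\Pr[Y_j(0)\in D_x]\enspace,\qquad\Delta_i(x)\enspace.
\]
Their averages over $w$ and uniform $x\in G$ are at most $1/300$, $1/|G|$, $n/|G|$ and $\delta$ respectively. By Markov's inequality, there is a pair $(w,x)$ at which each is at most five times its bound. Lemma~\ref{lem:test} then applies to the indicator of $D_x$ and gives $\Lambda_0\le5n/|G|$. This contradicts $|G|\ge6n/\Lambda_0$.
\end{proof}

\end{document}
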